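# The Cost of Reliable Stopping for Regularized Hölder Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an average of $n$ convex functions with Hölder continuous gradients of degree $v\in[0,1]$, plus a known convex regularizer whose domain lies in a Euclidean ball. For every $\delta\in[0,1/4]$ we determine how many component queries are needed to reach a given accuracy with failure probability $\delta$. The answer holds up to logarithmic factors, in the worst case over the dimension. For smooth components and normalized accuracy $1/K\le1$ it is
$$n+\sqrt{nK}+\min\{(n^2K\ln(1/\delta))^{1/3},\ n\sqrt K\}.$$
For $v<1$, the exponent of $\ln(1/\delta)$ changes from $2/(3+3v)$ to $1/3$ at $\delta=e^{-n}$. The lower bound covers all randomized methods. The upper bound is attained by a single method that knows neither the smoothness parameters nor $\delta$, and that stops only when it holds a proof of accuracy. Only oracle queries are counted.

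## 1 Introduction and problem statement

Randomized incremental methods such as Prox-SVRG [1] and Katyusha [2] minimize large sums much faster than batch methods. Woodworth and Srebro [3] showed that this gain requires randomization: smooth sums cost about $n+\sqrt{nK}$ queries in expectation, but $n\sqrt K$ deterministically. Rodomanov, Jiang and Stich [4] gave an accelerated variance-reduced method for all Hölder classes. Like Nesterov's universal methods [5], it needs no smoothness parameters. The usual routes from an expectation to a confidence level $1-\delta$ are repetition, Markov's inequality applied to a linear rate [1], and proximal boosting [6]. Their cost grows linearly in $\ln(1/\delta)$.

We study the problem
$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n g_i(x)+h(x).\tag{1.1}$$
Each $g_i:\mathbb R^p\to\mathbb R$ is convex, and all its subgradients satisfy
$$\|\nabla g_i(x)-\nabla g_i(y)\|\le M\|x-y\|^v\tag{1.2}$$
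in the Euclidean norm. The function $h$ is known, proper, closed and convex, with domain in $\{\|x\|\le R\}$. A *query* $(i,x)$ returns $g_i(x)$ and a subgradient. All other computation is free. An *$\epsilon$-solution* is a point with $f(x)-f^*\le\epsilon$.

Shi and Liu [7] introduced online and stochastic universal methods for sums satisfying (1.2). For strongly convex $h$, they propose their bound on the expected error as a stopping criterion and derive a bound with failure probability $\delta$ from it (their Theorem 3.1 and Corollary 3.2). The criterion involves the unknown distance to the minimizer. Whenever their rate is a contraction, the corollary needs $\delta>3/4$. We determine how far both statements can be improved.

Let $K=MR^{1+v}/\epsilon\ge1$, $\kappa=K^{2/(1+v)}$ and $t=\ln(1/\delta)/n$, with $t=\infty$ for $\delta=0$. Define
$$P_0=\Big(\frac{K^2}{n^{1+v}}\Big)^{\frac1{1+3v}},\qquad P_1=\min\Big\{\kappa^{\frac13}t^{\frac2{3+3v}},\ \kappa^{\frac13}t^{\frac13},\ \kappa^{\frac12}\Big\},\qquad Q^*(\delta)=n(1+P_0+P_1).\tag{1.3}$$
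We prove that $Q^*(\delta)$ is the complexity up to logarithmic factors. The term $nP_0$ is the rate obtained in expectation in [4]. The term $nP_1$ is the price of confidence. With $\Lambda=\ln(1/\delta)$, it takes the following values.

| Range | $v=1$ | $v=0$ |
|---|---|---|
| $\Lambda\le n$ | $(n^2K\Lambda)^{1/3}$ | $(nK^2\Lambda^2)^{1/3}$ |
| $n\le\Lambda\le n\sqrt\kappa$ | $(n^2K\Lambda)^{1/3}$ | $(n^2K^2\Lambda)^{1/3}$ |
| $\Lambda\ge n\sqrt\kappa$ | $n\sqrt K$ | $nK$ |

The last row agrees with the deterministic lower bounds of [3]. To our knowledge, the trade-off between the randomized and deterministic complexities was not known, even for $v=1$.

Several ingredients come from earlier work. The lower bound uses chains of the kind in [3] and smoothed maxima as in [8, 9]. Links of a chain are also hidden among components in [10, 11]. The method builds on dual coordinate ascent [12], on the lower models and proximal acceleration of [13], and on accuracy certificates [14]. Its penalized copies of the iterate come from augmented Lagrangian methods, and its selection step follows [15, 16]. One of its subroutines is the online method of [7].

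Section 2 states the lower bound. Section 3 presents the method and its guarantee, and Section 4 concludes. The main proofs are in the appendix.

### 1.1 Notations and lemmas

We rescale so that $R=1$. We write $\operatorname{avg}$ for the average over $i=1,\dots,n$, and $c^\pm=\max\{\pm c,0\}$. A *scan* queries all components at one point. The *model* $\hat g_i$ is the maximum of the tangents of $g_i$ received so far, and $\hat f=\operatorname{avg}\hat g_i+h\le f$.

Call $G$ *$(a,b)$-smooth* if, for all $x,y$ and all subgradients,
$$G(y)\le G(x)+\langle\nabla G(x),y-x\rangle+a\|y-x\|^2+b.$$
The first two lemmas are standard; see [5] for Lemma 1.1(i).

**Lemma 1.1.** *(i) A convex function with Hölder degree $v$ and constant at most $a^{(1+v)/2}b^{(1-v)/2}$ is $(a,b)$-smooth.*

*(ii) If $G\ge0$ is $(a,b)$-smooth, then $\|\nabla G(x)\|^2\le4a(G(x)+b)$ and $G(y)\le2G(x)+2a\|y-x\|^2+2b$.*

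*Proof.* (i) The linearization error at distance $r$ is at most $(ar^2)^{(1+v)/2}b^{(1-v)/2}\le ar^2+b$. (ii) Take $y=x-\nabla G(x)/(2a)$ for the first claim. For the second, use $\langle\nabla G(x),y-x\rangle\le\|\nabla G(x)\|^2/(4a)+a\|y-x\|^2$. ∎

**Lemma 1.2.** *Let $z$ minimize $\operatorname{avg}\hat G_i+\psi$, where the $\hat G_i$ are finite convex functions and $\psi$ is proper and convex. There are affine $\ell_i\le\hat G_i$, tight at $z$, such that $z$ minimizes $\operatorname{avg}\ell_i+\psi$.*

*Proof.* Apply the subdifferential sum rule at $z$. ∎

**Lemma 1.3.** *Suppose we can sample finitely many distributions on $[0,1]$ whose means average at most $1/8$. Let $N=2^r\ge2$. With $64r^3N$ samples we can select one with mean at most $1/2$, except with probability $2e^{-N/32}$.*

*Proof.* Draw $N$ candidates independently and uniformly. By Hoeffding's inequality, their means average at most $1/4$, except with probability $e^{-N/32}$.

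In each of $r$ rounds, divide $64r^2N$ fresh samples equally among the candidates and keep the half with the smallest empirical means. For a fixed half, the empirical and true averages differ by more than $1/(4r)$ with probability at most $2e^{-4N}$. The union over halves and rounds has probability at most $2r2^Ne^{-4N}\le e^{-N}$.

Outside this event, the true average of the kept half exceeds that of the discarded half by at most $1/(2r)$. So the average mean rises by at most $1/(4r)$ per round. ∎

## 2 Lower Bound for Randomized Incremental Methods

The main hard instance is a chain of $T$ links, each placed in $k$ random components. A link stays invisible until its predecessor has been found. With probability at least $2^{-kT}$, a method spends a constant fraction of a pass looking for each link. Once $kT$ exceeds $n$, components must carry several links, which raises their Hölder constant if $v<1$. This causes the change of exponent at $\delta=e^{-n}$.

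**Theorem 2.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $v\in[0,1]$, $K\ge1$ and $\delta\in[0,1/4]$. Every randomized method that makes at most $cQ^*(\delta)$ queries fails to return an $\epsilon$-solution with probability greater than $\delta$ on some instance of (1.1)–(1.2). The dimension is polynomial in $n$ and $K$, and $h$ is the indicator of the ball.*

*Remark 1.* The method may know $v$, $M$ and $\delta$, and it may query anywhere in $\mathbb R^p$.

*Remark 2.* Suppose a method is always correct and stops after a random number $\tau$ of queries. Truncating it shows that $\Pr(\tau>cQ^*(\delta))>\delta$ on some instance.

## 3 Certified Stochastic Universal Gradient Method

The method returns a scanned point $y$ only when
$$f(y)-\min\hat f\le\epsilon.\tag{3.1}$$
By convexity alone, this proves that $y$ is an $\epsilon$-solution. For an integer $P\ge1$, put
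$$\epsilon_0=\epsilon/10,\qquad\lambda=\epsilon_0P^2/2,\qquad\theta=\epsilon_0P/4,\qquad J=\lceil\log_2(10nP^2)\rceil.$$

### 3.1 The outer loop

A *subproblem* consists of convex functions $G_1,\dots,G_n$ with models $\hat G_i$, and a known closed $\lambda$-strongly convex function $\psi$ with domain in the unit ball. At any moment, $D$ and $z$ denote the minimum and the minimizer of $\operatorname{avg}\hat G_i+\psi$. An *$L$-solution* is a tuple $(w_0,\dots,w_n)$ with
$$\operatorname{avg}\big[G_i(w_i)+L\|w_i-w_0\|^2\big]+\psi(w_0)\le D+\theta.\tag{3.2}$$
For $L=\infty$ the points must coincide, and the penalty is zero.

**Algorithm 1: one epoch**

**Input:** $P$, and a subproblem solver with parameter $L$. Let $\beta=L/P^2$, or $\beta=0$ if $L=\infty$. Let $A_k=k(k+1)/2$.

1. Let $\underline f=\min\hat f$, and take $\ell_i\le\hat g_i$ from Lemma 1.2. Set $d_i=g_i-\ell_i\ge0$ and $d_0=h+\operatorname{avg}\ell_i-\underline f\ge0$. Choose $y_0=\dots=y_n\in\operatorname{dom}h$ and set $\Psi_0=\frac\lambda2\|\cdot\|^2$.
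2. For $k=1,\dots,P$, do steps 3 and 4.
3. With $S_i=A_{k-1}(y_i-y_0)$, obtain $(w_0,\dots,w_n)$ by calling the solver on
$$G_i(x)=A_k\,d_i\Big(\frac{A_{k-1}y_i+kx}{A_k}\Big)+2\beta k\langle S_i,x\rangle,$$
$$\psi(x)=\Psi_{k-1}(x)+kd_0(x)-2\beta k\langle\operatorname{avg}S_i,x\rangle.$$
The model $\hat G_i$ is defined like $G_i$, with $\hat g_i-\ell_i$ in place of $d_i$.
4. Set $y_i\leftarrow(A_{k-1}y_i+kw_i)/A_k$ for $0\le i\le n$. With the current model, set $\Psi_k=\frac\lambda2\|\cdot\|^2+A_k(\hat f-\underline f)$.

**Output:** $y_0$, after a scan at $y_0$.

### 3.2 Three subproblem solvers

The two randomized solvers start in the same way. They scan at any point of $\operatorname{dom}\psi$, set $w=z$ and $D_w=D$, scan at $w$, and set $\Gamma=2^J\theta$. They then perform *trials* until $J$ have been accepted. Each accepted trial halves $\Gamma$.

A trial begins with a *walk* of $512n$ steps. Step $j$ records the current $z^j$, $D^j$ and models $\hat G_i^j$. It draws an index $i$ from a distribution $p^j$ and queries $G_i$ at $z^j$. We write $e_i^j=G_i(z^j)-\hat G_i^j(z^j)\ge0$.

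**Solver A (averaging), $L=\infty$.** Let $\Phi=\operatorname{avg}G_i+\psi$. A trial walks with uniform $p^j$ and scans at the mean $w'$ of the points $z^j$. If $\Phi(w')\le D+\Gamma/2$, it is accepted and sets $w\leftarrow w'$. The output is $w_0=\dots=w_n=w$.

The next solver lets a component stay behind when the new point is bad for it. It samples most often the components for which staying would be expensive.

**Solver B (splitting), $L=\lambda/(16\alpha J)$.** The parameter $\alpha\in[1/n,1]$ is a power of two. Initially $w_0=\dots=w_n=w$. After $s$ accepted trials, let $L_s=\lambda/(4\alpha(s+1))$, $B=\Gamma/\alpha$ and
$$V=\operatorname{avg}\big[G_i(w_i)+L_s\|w_i-w\|^2\big]+\psi(w_0)+L_s\|w_0-w\|^2.$$
A trial has three steps.

1. Walk with $p_i^j\propto B+(c_i^j)^+$, where the known costs of staying are
$$c_i^j=G_i(w_i)+L_{s+1}\|w_i-z^j\|^2-\hat G_i^j(z^j),$$
$$c_0^j=\psi(w_0)+L_{s+1}\|w_0-z^j\|^2-\psi(z^j).$$
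If $D\ge V$ after the walk, end the solver at once.
2. Select a step $j$ by the procedure of Lemma 1.3, with $N$ the least power of two that is at least $160\alpha n$. One sample for $j$ is $1-\prod(1-\min\{1,e_i^j/B\})$. The product runs over $4/\alpha$ independent indices $i\sim p^j$, each queried at $z^j$.
3. Scan at $z^j$. Accept if
$$\operatorname{avg}\min\{e_i^j,c_i^j\}+\min\{0,c_0^j\}\le\Gamma/2.\tag{3.3}$$
On acceptance, move $w_i$ to $z^j$ if $e_i^j\le c_i^j$, and move $w_0$ to $z^j$ if $c_0^j\ge0$. Then set $w=z^j$ and $D_w=D^j$.

The output is $(w_0,\dots,w_n)$.

**Solver C (sweep), $L=\lambda/4$.** Let $w_0=\arg\min\psi$. For $i=1,\dots,n$, let $w_i$ minimize
$$\langle\nabla G_i(w_{i-1}),x\rangle+\tfrac\lambda4\|x-w_0\|^2+\tfrac{n\lambda}4\|x-w_{i-1}\|^2$$
over the unit ball. This is one pass of the online primal method of [7], with a fixed step.

**Algorithm 2: the certified method**

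**Input:** $h$, $R$ and $\epsilon$.

A *run* starts with empty models, scans at the origin and performs epochs, testing (3.1) after each. Three threads take turns, one query at a time. Each goes through $P=1,2,4,\dots$

- Thread A runs one epoch with Solver A. It abandons the run at the $U$-th rejected trial, where $U=PJ$.
- Thread B runs $J+1$ epochs with Solver B, once for each admissible $\alpha$. It abandons a run at the $U$-th rejected trial, where $U=PJ(J+1)$.
- Thread C runs $J+1$ epochs with Solver C.

**Output:** the first point that passes (3.1).

### 3.3 Convergence analysis

**Theorem 3.1.** *Suppose (1.2) holds for some $v\in[0,1]$ and $M$ with $K\ge1$, and let $\mathcal L=\log_2(2nK)$. Algorithm 2 always stops and returns an $\epsilon$-solution. For an absolute constant $C$, its number of queries $\tau$ satisfies*
$$\Pr\big(\tau>C\,Q^*(\delta)\,\mathcal L^7\big)\le\delta\qquad\text{for every }\delta\in[0,1).$$
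*If $v=1$, or $t\le1$, or $t\ge\sqrt\kappa$, then $\mathcal L^7$ can be replaced by $\mathcal L$.*

Two consequences illustrate the bound.

- If $P_0\ge1$ and $\ln(1/\delta)\le n^{(1-v)/2}P_0$, then $P_1\le P_0$, so confidence is free up to logarithms. For $v=0$ and $n=K^2$, a certificate arrives within $O(n\log 2n)$ queries except with probability $e^{-\sqrt n}$.
- For $v=1$ and $K=n$, the cost grows like $n\ln^{1/3}(1/\delta)$ until it reaches $n^{3/2}$. Repetition costs $n\ln(1/\delta)$.

Both theorems transfer to the strongly convex setting of [7].

**Corollary 3.2.** *Consider (1.1)–(1.2) with a known $\mu$-strongly convex $h$ of arbitrary domain. Define $Q^*$ and $\mathcal L$ using $K=M\mu^{-(1+v)/2}\epsilon^{-(1-v)/2}$, and assume $K\ge2$ and $\delta\le1/4$.*

*(i) In the worst case over such instances, failure probability $\delta$ requires $\Omega(Q^*(\delta))$ queries.*

*(ii) Suppose $x^0$ and $\Delta\ge\max\{2\epsilon,f(x^0)-f^*\}$ are given. Then $s=\lceil\log_2(\Delta/\epsilon)\rceil$ restarts of Algorithm 2 always give an $\epsilon$-solution. With probability at least $1-\delta$, they use $O(sQ^*(\delta/s)\mathcal L^7)$ queries.*

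## 4 Conclusions

Formula (1.3) describes, up to logarithms, the whole passage from randomized to deterministic complexity for Euclidean Hölder finite sums in high dimension. One universal method attains it at all confidence levels and never returns a wrong answer. That method stores all tangents and minimizes their models exactly, so we claim nothing about its running time or memory. The exact logarithmic factors and the case of other norms are left open.

# Appendix

## A Proof of Theorem 2.1

We treat the three terms of $Q^*$ separately. Each time we fix the method's random seed and bound its failure probability on a random instance. Averaging then gives a fixed bad instance. An output outside the unit ball always fails, so we assume $\|\hat x\|\le1$. Let $c_0=2^{-21}$.

In A.2 and A.3 the hidden unit vectors are independent. Each is uniform on the sphere of its own orthogonal block of dimension $p_0$. For such a vector $u$ and an independent $x$, the spherical cap bound [17] gives
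$$\Pr(|\langle u,x\rangle|>\eta\|x\|)\le2e^{-p_0\eta^2/2}.\tag{A.1}$$

### A.1 The term $n$

On the line, let one random component be $\pm2n\epsilon x$ with a random sign, and let the others vanish. A method with at most $n/4$ queries misses this component with probability at least $3/4$. Its output then has error at least $2\epsilon$ for one of the two signs. So it fails with probability at least $3/8$.

### A.2 The term $nP_0$

By A.1 we may assume $P_0\ge1/c_0$. Put
$$T=\lfloor c_0P_0\rfloor,\quad\rho=(nT)^{-1/2},\quad\sigma=\frac\rho{8T},\quad r=\frac\sigma8,\quad s=\frac{Mr^v}4.$$
With hidden vectors $u_{ij}$, define
$$\chi_i(x)=\max\Big\{2\|x\|-4,\ \max_{1\le j\le T}(\langle u_{ij},x\rangle-j\sigma)\Big\},\qquad g_i(x)=s\min_y\Big\{\chi_i(y)+\frac{\|x-y\|^2}{2r}\Big\}.$$
Since $\chi_i$ is 2-Lipschitz, the inner minimizer lies within $2r$ of $x$, and $\chi_i-2r\le g_i/s\le\chi_i$. Also $\|\nabla g_i(x)-\nabla g_i(y)\|\le s\min\{4,\|x-y\|/r\}$, which gives (1.2).

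Consider an ideal oracle that answers the $j$-th query to component $i$ after deleting the terms of index greater than $j$ from $\chi_i$. Run a method with at most $nT/4$ queries against it. Conditionally on the past, the vectors not yet used by this oracle remain uniform.

By (A.1), with $p_0$ polynomial in $n$ and $K$, the following holds with probability at least $1/2$. Every query point of norm at most 5, and the output, has inner product at most $\sigma/4$ in absolute value with every vector not used before.

On this event, the deleted terms are dominated by term $j$ within distance $2r$ of such a query point. Within distance $2r$ of a point of norm greater than 5, the term $2\|x\|-4$ dominates. So the ideal answers are the true ones.

A component queried fewer than $T$ times has $\chi_i(\hat x)\ge-\sigma/4-T\sigma$. There are at most $n/4$ other components, and they satisfy $\chi_i(\hat x)\ge T^{-1}\sum_j\langle u_{ij},\hat x\rangle-T\sigma$. By Cauchy–Schwarz,
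$$f(\hat x)/s\ge-\rho/2-2T\sigma=-3\rho/4.$$
At the unit vector $-\rho\sum_{i,j}u_{ij}$ we have $f/s\le-\rho$. The error is therefore at least
$$s\rho/4\ge2^{-10}Mn^{-(1+v)/2}T^{-(1+3v)/2}\ge2^{-10}c_0^{-1/2}\epsilon>\epsilon.$$

### A.3 The term $nP_1$

By A.1 and A.2 we may assume $P_1>\max\{8P_0,1/c_0\}$. Since $P_1\le K^{2/(1+3v)}\le nP_0$, this forces $n>8$. The definition of $P_1$ gives
$$P_1^{1+v}\le K,\qquad P_1^{3(1+v)/2}\le K\min\{t,t^{(1+v)/2}\}.\tag{A.2}$$
In particular $nt\ge P_1\cdot nP_0^{(1+3v)/2}/K\ge P_1$. Put
$$T=\lfloor c_0P_1\rfloor,\quad k=\Big\lfloor\min\Big\{\frac n4,\frac{nt}{2T}\Big\}\Big\rfloor\ge1,\quad\alpha=\frac kn,\quad m=\lceil2\alpha T\rceil,\quad q=\Big\lfloor\frac n8\Big\rfloor.$$

**The instance.** Choose sets $I_1,\dots,I_T$ in order, independently of the hidden vectors $u_1,\dots,u_T$. The set $I_j$ is a uniform $k$-subset of the indices that lie in fewer than $m$ earlier sets. At least $n-kT/m\ge n/2$ indices are always eligible.

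Let $\rho=T^{-1/2}$, $r=\rho/(2T)$, $\eta=\alpha\rho/(32mT)$ and $s=Mr^vm^{-(1-v)/2}/20$. Take $\phi\in C^2$ with $\phi=0$ on $(-\infty,0]$, $\phi'=1$ on $[r,\infty)$ and $0\le\phi''\le2/r$. Then $\phi(a)\ge a-r$ for all $a$. With $\xi_0=\rho$, $\xi_j=\langle u_j,x\rangle$ and $\omega(x)=\eta\sqrt{1+\|x\|^2}$, define
$$g_i(x)=s\Big[m\,\omega(x)+\sum_{j:\,i\in I_j}\phi\big(\xi_{j-1}-\xi_j-\omega(x)\big)\Big].$$
We call the summand with index $j$ *link $j$*.

The map $(a,b)\mapsto b+\phi(a-b)$ is convex and nondecreasing in $b$. Each $g_i$ has at most $m$ links, so it is convex.

We have $\|\nabla\omega\|\le\eta$, $\|\nabla^2\omega\|\le\eta$ and $m\eta\le1$. The linear part of $x\mapsto(\xi_{j-1}-\xi_j)_j$ has norm at most 2. Hence
$$\|\nabla g_i\|\le s(m\eta+2\sqrt m)\le3s\sqrt m,\qquad\|\nabla^2g_i\|\le s\Big(m\eta+\frac2r(2+\eta\sqrt m)^2\Big)\le\frac{20s}r.$$
The Hölder constant is thus at most $(6s\sqrt m)^{1-v}(20s/r)^v\le M$.

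**The unlucky event.** Consider a method with at most $qT$ queries, and divide them into $T$ phases of length $q$. In phase $j$, an ideal oracle omits links $j,\dots,T$. Against this oracle, all queries of phase $j$ are determined by $(I_l,u_l)_{l<j}$. The output is determined by $(I_l,u_l)_{l<T}$.

Condition on $(I_l,u_l)_{l<j}$ and draw the elements of $I_j$ one at a time. Each avoids the indices queried in phase $j$ with probability at least $1-q/(n/2-k)\ge1/2$. So with probability at least $2^{-kT}$, every phase $j$ misses $I_j$.

We also require $|\langle u_l,x\rangle|\le\eta\|x\|/2$ for every query point $x$ of phase $j$ and every $l\ge j$, and for the output with $l=T$. By (A.1), with $p_0$ polynomial in $n$ and $K$, this fails with probability at most $2^{-kT-1}$.

Suppose both events hold. In phase $j$, link $j$ is absent from every queried component, and all later links vanish near the query point. So the ideal answers are the true ones. This has probability at least $2^{-kT-1}>\sqrt\delta/2\ge\delta$, because $kT\le\frac12\ln(1/\delta)$.

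**The error.** At the unit vector $\rho\sum_ju_j$ all links vanish, so $f^*\le2sm\eta$. On the unlucky event, telescoping gives
$$f(\hat x)\ge\alpha s(\rho-\eta-2T\eta-Tr).$$
The error is therefore at least $\alpha s\rho/4$. Since $m\le3\max\{1,\alpha T\}$, this is at least
$$\frac M{300}\min\big\{\alpha T^{-(1+3v)/2},\ (\alpha/T^2)^{(1+v)/2}\big\}.$$
Now use $\alpha\ge\frac18\min\{1,t/T\}$, and then $T\le c_0P_1$ and (A.2). The error is at least
$$\frac M{2400}\min\big\{T^{-(1+v)},\ tT^{-3(1+v)/2},\ (t/T^3)^{(1+v)/2}\big\}\ge\frac{\epsilon}{2400c_0}>\epsilon.$$
As $qT=\Omega(nP_1)$, the theorem follows. ∎

## B Proof of Theorem 3.1

Correctness follows from (3.1), so only the number of queries needs a proof.

Each $G_i$ in Algorithm 1 has Hölder constant at most $MA_k(k/A_k)^{1+v}\le2MP^{1-v}$. Also $\lambda^{(1+v)/2}\theta^{(1-v)/2}\ge\epsilon_0P^{(3+v)/2}/4$. By Lemma 1.1,
$$G_i\text{ is }(a\lambda,b\theta)\text{-smooth whenever }a^{\frac{1+v}2}b^{\frac{1-v}2}\ge80KP^{-\frac{1+3v}2}.\tag{B.1}$$
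In B.1 and B.2 we assume $P\ge C_1\max\{1,P_0\}$ for a large absolute constant $C_1$. Then $K\le nP^2$, and
$$\text{every }G_i\text{ is }(n\lambda/4,\ \theta/512)\text{-smooth}.\tag{B.2}$$

### B.1 The solvers

**Lemma B.1.** *Fix $\alpha>0$ and $\Gamma\ge\theta$ before a walk. Let $B=\Gamma/\alpha$ and $\mu_j=\sum_ip_i^j\min\{1,e_i^j/B\}$. The probability that $D$ rises by at most $\Gamma$ during the walk, while the mean of the $\mu_j$ exceeds $\alpha/32$, is at most $e^{-5\alpha n}$.*

*Proof.* Suppose step $j$ draws $i$. Take the affine functions of Lemma 1.2 at $z^j$, and replace $\ell_i$ by the new tangent. By strong convexity of $\psi$, the value $D$ rises by at least
$$\frac{e_i^j}n-\frac{\|\nabla G_i(z^j)-\nabla\ell_i\|^2}{2\lambda n^2}\ge\frac{e_i^j-\theta/512}{2n}.$$
The inequality is Lemma 1.1(ii) for $G_i-\ell_i\ge0$, with (B.2).

Let $X_j=\min\{1,e_i^j/B\}$ for the index drawn. If the total rise is at most $\Gamma$, then $\sum_jX_j\le(2n\Gamma+n\theta)/B\le3\alpha n$.

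Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_j(\mu_j/2-X_j)$ is a supermartingale. On the stated event $\sum_j\mu_j>16\alpha n$, so its final value exceeds $e^{5\alpha n}$. Apply Markov's inequality. ∎

After the first scan of a randomized solver, (B.2) bounds every model error on the unit ball by $n\lambda+\theta\le2^J\theta$. So initially $\Phi(w)\le D_w+\Gamma$.

**Lemma B.2.** *The output of Solver A is an $\infty$-solution. Given the past, each trial is rejected with probability at most $\frac14e^{-\alpha n}$, where $\alpha=P^{(1+3v)/2}/(320K)$.*

*Proof.* The solver maintains $\Phi(w)\le D+\Gamma$ and ends with $\Gamma=\theta$, which proves the first claim.

Since $D\le\Phi(w)$ always, $D$ rises by at most $\Gamma$ in a walk. Strong convexity gives $\frac\lambda2\|z^j-w\|^2\le\Phi(w)-D^j\le\Gamma$. The models contain the tangents at $w$, so (B.1) yields
$$e_i^j\le\frac\lambda{4\alpha}\|z^j-w\|^2+\frac\theta{2\alpha}\le\frac\Gamma\alpha=B.$$
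Thus $\Phi(z^j)=D^j+B\mu_j$. By convexity and Lemma B.1, $\Phi(w')\le D+\Gamma/32$ except with probability $e^{-5\alpha n}$. Finally, $P\ge C_1P_0$ gives $\alpha n\ge1$. ∎

**Lemma B.3.** *The output of Solver B is a $\lambda/(16\alpha J)$-solution. Given the past, each trial is rejected with probability at most $\frac14e^{-\alpha n}$.*

*Proof.* After an acceptance, the new value of $V-D_w$ equals the left side of (3.3). So the solver maintains $V\le D_w+\Gamma$, and it ends with $V\le D+\theta$. The first claim follows from $\|w_i-w_0\|^2\le2\|w_i-w\|^2+2\|w_0-w\|^2$ and $L_s/2\ge\lambda/(16\alpha J)$.

Consider a trial with $D<V$ after the walk. Then $D$ rose by at most $\Gamma$, and $0\le D^j-D_w\le\Gamma$ for all $j$. The point $w$ minimized an earlier, smaller model with value $D_w$. Hence $\frac\lambda2\|z^j-w\|^2\le D^j-D_w$.

Since $1/L_{s+1}=1/L_s+4\alpha/\lambda$, we have $L_{s+1}\|a+b\|^2\le L_s\|a\|^2+\frac\lambda{4\alpha}\|b\|^2$ for all vectors $a,b$. Therefore
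$$\operatorname{avg}c_i^j+c_0^j\le V-D^j+\frac\lambda{2\alpha}\|z^j-w\|^2\le\Gamma+\Big(\frac1\alpha-1\Big)(D^j-D_w)\le B.$$
Put $Z=\operatorname{avg}(c_i^j)^-+(c_0^j)^-$. The last display gives $\operatorname{avg}(c_i^j)^+\le B+Z$.

For $e\ge0$ and real $c$,
$$\min\{e,c\}\le(B+c^+)\min\{1,e/B\}-c^-.$$
By the choice of $p^j$, the left side of (3.3) is thus at most $\mu_j(2B+Z)-Z\le2B\mu_j$. So the trial is accepted whenever the selected step has $\mu_j\le\alpha/4$.

A selection sample for $j$ has mean $\pi_j=1-(1-\mu_j)^{4/\alpha}\le4\mu_j/\alpha$. Outside the event of Lemma B.1, these means average at most $1/8$. Lemma 1.3 then selects $j$ with $\pi_j\le1/2$, except with probability $2e^{-5\alpha n}$. Such a $j$ has $\mu_j\le\alpha/4$, since otherwise $\pi_j>1-1/e$. The rejection probability is at most $3e^{-5\alpha n}\le\frac14e^{-\alpha n}$. ∎

**Lemma B.4.** *The output of Solver C is a $\lambda/4$-solution.*

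*Proof.* We use the argument of [7, Theorem 2.1]. By (B.2) and the optimality of $w_i$, every $x$ in the unit ball satisfies
$$G_i(w_i)+\tfrac\lambda4\|w_i-w_0\|^2\le\hat G_i(x)+\tfrac\lambda4\|x-w_0\|^2+\tfrac{n\lambda}4\big(\|x-w_{i-1}\|^2-\|x-w_i\|^2\big)+\theta.$$
Average over $i$, add $\psi(w_0)\le\psi(x)-\frac\lambda2\|x-w_0\|^2$, and take $x=z$. ∎

### B.2 Epochs and runs

**Lemma B.5.** *Suppose $L=\infty$ or $L\ge200\epsilon_0\kappa$. A run that is not abandoned passes the test (3.1).*

*Proof.* After iteration $k$ of an epoch, let
$$E_k=A_k\big(d_0(y_0)+\operatorname{avg}d_i(y_i)\big)+\beta A_k^2\operatorname{avg}\|y_i-y_0\|^2.$$
In the next two displays, $y_i$ and $S_i$ have their values before iteration $k$. The new value of $A_k(y_i-y_0)$ is $S_i+k(w_i-w_0)$. Expand its square and use convexity of $d_0$, the bound $\beta k^2\le L$, and (3.2):
$$E_k\le A_{k-1}d_0(y_0)+\beta\operatorname{avg}\|S_i\|^2+D+\theta-\Psi_{k-1}(w_0).$$
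The terms containing $S_i$ cancel in $\operatorname{avg}\hat G_i+\psi$. The models are convex, lie below the true functions, and only increase. Hence
$$D\le A_{k-1}\operatorname{avg}d_i(y_i)+\min\Psi_k.$$
Together these give $E_k-\min\Psi_k\le E_{k-1}-\min\Psi_{k-1}+\theta$, where $E_0=\min\Psi_0=0$.

Let $\underline f'$ be $\min\hat f$ at the end of the epoch. Then $\min\Psi_P\le\lambda/2+A_P(\underline f'-\underline f)$ and $\lambda/2+P\theta\le\epsilon_0A_P$. So
$$E_P/A_P\le\underline f'-\underline f+\epsilon_0.\tag{B.3}$$
If $L=\infty$, the left side is $f(y_0)-\underline f$, and the test is passed.

Otherwise $\beta A_P\ge L/2$, and each $d_i$ with $i\ge1$ is $(L/2,\epsilon_0)$-smooth by Lemma 1.1(i). Lemma 1.1(ii), the bound $d_0\ge0$ and (B.3) give
$$f(y_0)-\underline f\le2(\underline f'-\underline f)+4\epsilon_0.$$
Write $\Delta=f^*-\underline f$. Since $\underline f'\le f^*\le f(y_0)$, we obtain
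$$f^*-\underline f'\le\Delta/2+2\epsilon_0,\qquad f(y_0)-\underline f'\le\Delta+4\epsilon_0.$$
After the scan at the origin, $\Delta\le M\le2^J\epsilon_0$. After $J$ epochs, $\Delta\le5\epsilon_0$. Epoch $J+1$ therefore ends with a gap of at most $9\epsilon_0<\epsilon$. ∎

A randomized run contains at most $U$ trials that are not rejected. If it is abandoned, then $U$ of its first $2U$ trials were rejected. By Lemmas B.2 and B.3, this has probability at most
$$\binom{2U}{U}\big(\tfrac14e^{-\alpha n}\big)^U\le e^{-\alpha nP}.\tag{B.4}$$

### B.3 Counting queries

A trial of Solver A costs $O(n)$ queries, and a trial of Solver B costs $O(n\log^32n)$. So Threads A and C finish all runs up to $P$ within $O(nPJ)$ queries, and Thread B within $O(nPJ^6)$. These bounds hold for every $P$, regardless of (B.2).

Let $P_*=1+P_0+P_1\le3K^2$. For every $P$ chosen below, $J=O(\mathcal L)$. Let $C_2$ be a large absolute constant. We distinguish which entry attains the minimum in (1.3).

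*First entry.* This covers $t\le1$, and also $v=1$ with $t\le\sqrt\kappa$. Take the least power of two $P\ge C_2P_*$ in Thread A. The exponent in (B.4) is $nP^{3(1+v)/2}/(320K)\ge nt$. So the run passes the test except with probability $\delta$.

*Third entry.* This covers $t\ge\sqrt\kappa$. Take the least power of two $P\ge C_2P_*$ in Thread C. Then $L=\epsilon_0P^2/8\ge200\epsilon_0\kappa$, so the run passes the test surely. The case $\delta=0$ shows that the method always stops.

*Second entry.* Here $1\le t\le\sqrt\kappa$. Take the least power of two $P\ge C_2\mathcal LP_*$ in Thread B, so that $P^2/J\ge12800P_*^2$. Let $\alpha$ be the largest power of two not exceeding $\min\{1,P^2/(6400J\kappa)\}$. Then $L\ge200\epsilon_0\kappa$ and $\alpha\ge\min\{1,P_*^2/\kappa\}$.

This $\alpha$ is admissible, because $\kappa=nP_0^{(1+3v)/(1+v)}\le nP_*^2$. Since $P_*\ge(\kappa t)^{1/3}\ge t$, we have $\alpha P\ge t$. By (B.4), the run passes the test except with probability $\delta$.

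Interleaving the threads multiplies each query count by at most three. ∎

## C Proof of Corollary 3.2

Changing $K$ by a constant factor changes $Q^*$ by at most a constant factor.

(i) Take the instances of Theorem 2.1 for radius $R=\sqrt{\epsilon/\mu}$ and accuracy $2\epsilon$. Add $\frac\mu2\|x\|^2$ to $h$. This changes $f$ on the ball by at most $\epsilon/2$. An $\epsilon$-solution of the new problem is therefore a $2\epsilon$-solution of the old one.

(ii) Suppose $f(y)-f^*\le\Delta'$ with $\Delta'>\epsilon$. By strong convexity, the minimizer lies within $\sqrt{2\Delta'/\mu}$ of $y$. Restrict $h$ to that ball, translate it to the origin, and run Algorithm 2 with accuracy $\Delta'/2$. The normalized parameter of this problem is at most $4K$, and we may enlarge $M$ to make it equal to $4K$. Apply Theorem 3.1 with failure probability $\delta/s$ to each of the $s$ restarts, and take a union bound. ∎
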